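# SHARP ORDER BARRIERS FOR SPLINE PENALTY METHODS IN OPTIMAL CONTROL, AND THEIR REMOVAL BY CHEBYSHEV KNOTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamics of a control problem is enforced by a quadratic penalty, and the state and control are approximated by splines of degrees $r$ and $r-1$. For linear-quadratic problems, Hager obtained the order $2r/3$ in $H^1\times L^2$ and improved it to the full order when $r=1$. We determine how far the improvement extends for splines of maximal smoothness. For $r\ge3$, a scalar linear-quadratic example shows that $2r/3$ is sharp on certain quasi-uniform meshes, whatever the penalty parameter. In this example no quasi-uniform meshes give an order above $2r(2r-1)/(6r-5)$, and uniform meshes attain that order. For $r=2$ the two exponents are $3/2$ and $7/4$. On Chebyshev meshes, in contrast, a suitable penalty gives the full order $r$ for every smooth, coercive nonlinear problem without control constraints. In the example, the full order is lost on these meshes if the smoothness of the splines is lowered, and no weaker algebraic grading works for all degrees.

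**Key words.** penalty method, optimal control, splines, lower bounds, locking, superconvergence

**AMS subject classifications.** 49M25, 65L60, 41A15

## 1. Introduction

Let $I=[0,1]$, and let $z=(x,u)$ consist of a vector-valued state and control. We are concerned with the problem

$$\text{minimize } C(z)=\int_I \ell(x,u)\,dt\quad\text{subject to } F(z):=f(x,u)-\dot x=0,\quad x(0)=a, \tag{1}$$

and with its finite-element penalty approximation

$$\text{minimize } J(z)=C(z)+\frac1{2\varepsilon}\|F(z)\|^2\quad\text{subject to } z\in X^h\times U^h,\quad x(0)=a. \tag{2}$$

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2(I)$. If $z^*$ solves (1) and $z^h$ solves (2), the error is

$$E=\|x^h-x^*\|_{H^1}+\|u^h-u^*\|.$$

Given a mesh $0=t_0<\dots<t_N=1$, put $K_i=[t_{i-1},t_i]$, $h_i=t_i-t_{i-1}$, and $h=1/N$. Let $S_r^k$ be the space of $C^k$ piecewise polynomials of degree at most $r$, with no continuity imposed when $k=-1$. Componentwise, we take $X^h=S_r^k$ and $U^h=S_{r-1}^{k-1}$, where $0\le k\le r-1$. When $k=r-1$ we speak of *smooth splines*, and we write $S_r=S_r^{r-1}$.

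A sequence of meshes with $N\to\infty$ has *grading* $\gamma\ge1$ if, for some constant $c$,

$$c^{-1}h^\gamma n_i^{\gamma-1}\le h_i\le c\,h^\gamma n_i^{\gamma-1},\qquad n_i=\min\{i,N+1-i\}. \tag{3}$$

The largest width is then comparable to $h$, and grading 1 means quasi-uniformity. The *Chebyshev meshes*

$$t_i=\sin^2\frac{\pi i}{2N},\qquad h_i=\sin\frac{\pi}{2N}\,\sin\frac{\pi(2i-1)}{2N}, \tag{4}$$

have grading 2.

Penalization of the dynamics goes back to Balakrishnan [1] and Lions [8]. Chen, Mills, Sun, and Yost [4] found an angle condition on the finite-element spaces that is necessary and sufficient for $\varepsilon$ and $h$ to enter the error bounds independently. Hager [7, §6] observed that, in general, the approximation deteriorates when $\varepsilon\to0$ on a fixed mesh. For coercive linear-quadratic problems he proved $E\le c(\varepsilon+h^r/\sqrt\varepsilon)$, which gives the order $2r/3$. He then showed that for $r=1$, constant coefficients, and any quasi-uniform meshes, the choice $\varepsilon=ch$ gives $E=O(h)$. The corresponding question for $r\ge2$ was left unanswered. More recently, Neuenhofen and Kerrigan [9], [10] analyzed integral penalty methods of arbitrary degree under much weaker hypotheses. Their rates concern the optimality gap and the residual, and they also fall below the approximation order.

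Our lower bounds concern a scalar instance of the model problem in [7, Theorem 4]:

$$\text{minimize } \frac12\int_I x^2+u^2\,dt\quad\text{subject to } \dot x=u-x,\quad x(0)=1. \tag{5}$$

Table 1 gives the exponent $s$ for which $\inf_{\varepsilon>0}E$ lies between two positive multiples of $h^s$.

TABLE 1. *Exact orders for problem* (5) *with smooth splines.*

| Meshes | $r=2$ | $r=3$ | $r=4$ | $r\ge3$ |
|---|---|---|---|---|
| Worst quasi-uniform | $3/2$ | $2$ | $8/3$ | $2r/3$ |
| Best quasi-uniform (uniform) | $7/4$ | $30/13$ | $56/19$ | $2r(2r-1)/(6r-5)$ |
| Chebyshev | $2$ | $3$ | $4$ | $r$ |

Thus, for $r\ge3$, Hager's exponent cannot be raised under his hypothesis of quasi-uniformity. Even the most favorable quasi-uniform meshes gain at most $4/13$. On the other hand, the upper bound in the last row holds for all smooth coercive problems (1), with $\varepsilon$ a sufficiently large multiple of $h^r$. This extends the full-order result of [7] to every higher degree and to nonlinear dynamics, with no change in the functional $J$. To our knowledge, both the lower bounds and this extension are new.

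The following heuristic motivates the proofs. When the control is eliminated from the discretization of (5), what remains of the penalty resembles $\varepsilon^{-1}\sum_i h_i^{2r}\int_{K_i}|x^{(r)}|^2$. The discrete state therefore behaves like a smoothing spline whose weight is set by the mesh. Rice and Rosenblatt [12] showed that the bias of a smoothing spline is dominated by boundary effects, and Oehlert [11] removed these effects by relaxing the roughness penalty near the endpoints. Here mesh grading supplies the relaxation.

The full-order estimate also needs a superconvergence property of order $2r$. For splines on uniform meshes without boundary, properties of this kind were found by Thomée and Wendroff [13] through Fourier analysis. We prove one for the meshes (4).

Section 2 collects facts about splines, and §3 contains the lower bounds. The superconvergence property is established in §4. Section 5 shows that the quasi-uniform lower bounds are attained, and §6 treats the nonlinear problem on Chebyshev meshes.

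## 2. Spline spaces

Throughout, $r\ge2$ is fixed, $N$ is sufficiently large, and $c$ denotes a positive constant independent of $N$ and $\varepsilon$. The norm of $L^2(\omega)$ is $\|\cdot\|_\omega$. The $L^2$ projection onto $U^h$ is $\Pi$, and $Q=\mathrm{Id}-\Pi$.

Let $B_j$ be the B-splines of a spline space, normalized to sum to one. The Gram matrix of the functions $B_j/(\int B_j)^{1/2}$ is banded, and its spectrum lies in $[1/c,c]$, where $c$ depends only on the degree [6, Chap. 5]. By Demko's theorem [5], the $(j,l)$ entry of its inverse is bounded by $cq^{|j-l|}$ with $q<1$. Hence the $L^2$ projection $P$ onto the space satisfies

$$\|Pg\|_{K_i}\le c\sum_j q^{|i-j|}\|g\|_{K_j}. \tag{6}$$

The constants $c$ and $q$ do not depend on the mesh.

For $S_{r-1}$, number the B-splines so that $B_j$ has support $[t_{j-r},t_j]$, $1\le j\le N+r-1$. Here $t_j=0$ for $j<0$ and $t_j=1$ for $j>N$. Let $\Lambda g\in S_{r-1}$ be the quasi-interpolant of de Boor and Fix [3]: its $j$th coefficient is the $j$th B-spline coefficient of the Taylor polynomial of $g$ of degree $r-1$ at $t_{j-1}$. If $\omega_i$ is the union of the $K_j$ with $|j-i|<r$, then

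$$\|g-\Lambda g\|_{L^\infty(K_i)}\le c|\omega_i|^r\|g^{(r)}\|_{L^\infty(\omega_i)}, \tag{7}$$

again with $c$ independent of the mesh. Note that $S_{r-1}\subset U^h$ for every $k$.

Let $Y_j\in S_r$ be the $r$-fold integral, starting from 0, of the characteristic function of $K_j$. By (7), the function $\phi_j=Y_j-\Lambda Y_j$ satisfies

$$\operatorname{supp}\phi_j\subset\omega_j,\qquad \|\phi_j\|_{L^\infty}\le c\max_{|i-j|<2r}h_i^r. \tag{8}$$

Finally, (3) implies $h_i/h_j\le c(1+|i-j|)^{\gamma-1}$. Factors with such polynomial growth do not affect the summability of $q^{|i-j|}$.

## 3. Lower bounds

The optimal state of (5) is a positive multiple of

$$\cosh\big(\sqrt2(1-t)\big)+\tfrac1{\sqrt2}\sinh\big(\sqrt2(1-t)\big).$$

None of its derivatives has a zero in $I$, and $u^*=x^*+\dot x^*$ is negative on $[0,1)$. With

$$b(x,\phi)=\langle x,\phi\rangle+\langle x+\dot x,\phi+\dot\phi\rangle,$$

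we have $b(x^*,\phi)=0$ and $b(\phi,\phi)\ge\|\phi\|_{H^1}^2$ whenever $\phi(0)=0$.

The discrete problem has a unique solution. Stationarity in the control gives

$$(1+\varepsilon)u^h=\Pi x^h+\dot x^h. \tag{9}$$

Put $\rho=Qx^h$. After (9) is substituted, stationarity in the state becomes

$$b(x^h,\phi)+\varepsilon\langle x^h,\phi\rangle+\varepsilon^{-1}\langle\rho,\phi\rangle=0\quad\text{for all }\phi\in X^h\text{ with }\phi(0)=0. \tag{10}$$

Differentiation maps $X^h$ onto $U^h$, and $\rho$ is orthogonal to constants. Hence there is a unique $\eta\in U^h$ with

$$\langle\rho,\phi\rangle=\langle\eta,\dot\phi\rangle\quad\text{for all }\phi\in X^h.$$

Define

$$G(t)=\int_t^1\frac{(s-t)^{r-2}}{(r-2)!}\,\eta(s)\,ds,\qquad m_j=\langle\rho,Y_j\rangle.$$

Fubini's theorem and the orthogonality of $\rho$ to $U^h$ give

$$m_j=\int_{K_j}G\,dt=\langle\rho,\phi_j\rangle. \tag{11}$$

Let $y$ be the piecewise constant function equal to the $r$th derivative of $x^h$ on each $K_i$, and put $c_0=\frac12|\int_Iu^*|$. The next lemma bounds $y$ from above and from below. Our lower bounds on $E$ come from comparing the two.

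**LEMMA 1.** *For problem* (5), *the following hold for every mesh, every $k$, and every $\varepsilon>0$, with constants depending only on $r$.*

(i) *If $E\le c_0$, then $\varepsilon\le cE$ and $\|\eta\|\le c\varepsilon E$. In particular, $\|\eta\|\le cE^2$.*

(ii) $h_i^r\|y\|_{K_i}\le c\sum_jq^{|i-j|}h_j^{-r-1/2}|m_j|$.

(iii) *If $\omega\subset I$ is an interval of length $L$ and $x^h\in H^r(\omega)$, then*

$$L^{1/2}\le c\big(\|y\|_\omega+L^{1-r}\|\dot x^h-\dot x^*\|_\omega\big).$$

*Proof.* Integration of (9) gives $\varepsilon\int u^h=\int(x^h+\dot x^h-u^h)$. The right side has modulus at most $2E$, while $|\int u^h|\ge c_0$ if $E\le c_0$. Thus $\varepsilon\le cE$. Taking $\dot\phi=\eta$ in (10), we obtain

$$\|\eta\|^2=-\varepsilon b(x^h-x^*,\phi)-\varepsilon^2\langle x^h,\phi\rangle\le c\varepsilon E\|\eta\|.$$

This proves (i).

Suppose that $\theta\in S_r^{k-1}$ has $r$th derivative $\theta_j$ on $K_j$. Then $\theta-\sum\theta_jY_j\in U^h$, so $\langle\rho,\theta\rangle=\sum m_j\theta_j$. On $K_j$, let $g$ be the polynomial of degree at most $r$ that represents the functional $\theta\mapsto m_j\theta^{(r)}$ on such polynomials in $L^2(K_j)$. By scaling, $\|g\|_{K_j}=ch_j^{-r-1/2}|m_j|$. Since $\rho\in S_r^{k-1}$, it is the projection of $g$ onto that space. Moreover, $\rho^{(r)}=y$ on $K_i$, so $h_i^r\|y\|_{K_i}\le c\|\rho\|_{K_i}$. Now (6) yields (ii).

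For $\omega=[\alpha,\alpha+L]$, let $\beta(t)=[(t-\alpha)(\alpha+L-t)/L^2]^{r-1}$. Integration by parts gives

$$\int_\omega\beta\,(x^*)^{(r)}=\int_\omega\beta y+(-1)^{r-1}\int_\omega\beta^{(r-1)}(\dot x^*-\dot x^h).$$

The left side has modulus at least $cL$, and (iii) follows from the Schwarz inequality. □

In this section and in §5, $x^I\in X^h$ is defined by $\dot x^I=\Pi\dot x^*$ and $x^I(0)=1$. By (7),

$$\|x^I-x^*\|_{H^1}+\|Qx^I\|\le c\max_ih_i^r. \tag{12}$$

Set $w_2=3/2$, and $w_r=2r/3$ for $r\ge3$.

**THEOREM 1.** *For problem* (5) *with smooth splines of degree $r\ge2$, there is a quasi-uniform sequence of meshes on which $E\ge ch^{w_r}$ for every $\varepsilon>0$.*

*Proof.* Divide $I$ into $2n$ blocks of length $L=1/(2n)$. Cut each odd block into $\nu$ intervals of width $\delta=L/\nu$, and each even block into $R\nu$ intervals of width $\delta/R$. We call these blocks coarse and fine, respectively. Here $R$ is a positive integer and $\nu\ge6r$ is a multiple of 3. Until $R$ is chosen, all constants depend only on $r$. We may assume that $E\le\min\{c_0,\delta^{2r/3}\}$.

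Since $\dot x^h-\dot x^I=\Pi(\dot x^h-\dot x^*)$, Lemma 1(i) and (12) give

$$\|\rho\|^2=\langle\rho,Qx^I\rangle+\langle\eta,\dot x^h-\dot x^I\rangle\le c\delta^r\|\rho\|+cE^3.$$

Therefore $\|\rho\|\le c\delta^r$.

Let $\mathcal F$ and $\mathcal C$ be the unions of the middle thirds of the fine and of the coarse blocks. Let $\bar G$ equal $m_j/h_j$, the mean of $G$, on $K_j$. For $K_j\subset\mathcal F$, relations (8) and (11) give $|m_j|\le c(\delta/R)^{r+1/2}\|\rho\|_{\omega_j}$. Consequently,

$$\|\bar G\|_{\mathcal F}\le cR^{-r}\delta^{2r}. \tag{13}$$

We next extend this bound to all of $I$. Let $W$ be the union of a coarse block and the following fine block, and let $D=W\cap\mathcal F$. A polynomial that vanishes on $D$ is zero. The usual equivalence of Sobolev norms, scaled to $W$, therefore gives

$$\|G\|_W+L\|\dot G\|_W\le c\big(\|G\|_D+L^{r-1}\|G^{(r-1)}\|_W\big).$$

By the Poincaré inequality, $\|G-\bar G\|_D\le(L/\nu)\|\dot G\|_W$. If $\nu$ exceeds a constant depending only on $r$, this term is absorbed on the left. Since $|G^{(r-1)}|=|\eta|$, squaring and summing over $W$ and using (13) gives

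$$\|G\|\le c\big(R^{-r}\delta^{2r}+L^{r-1}E^2\big). \tag{14}$$

If $K_i\subset\mathcal C$ and $K_j$ lies in a fine block, then $|i-j|\ge\nu/3$. Suppose that $R^rq^{\nu/6}\le1$. Since $|m_j|\le h_j^{1/2}\|G\|_{K_j}$, Lemma 1(ii) implies

$$\|y\|_{K_i}\le c\delta^{-2r}\sum_jq^{|i-j|/2}\|G\|_{K_j}\quad\text{for }K_i\subset\mathcal C.$$

Hence $\|y\|_{\mathcal C}\le c\delta^{-2r}\|G\|$. Apply Lemma 1(iii) to each component of $\mathcal C$, then square and sum. As $\mathcal C$ has measure $1/6$, it follows from (14) that

$$1\le c\big(R^{-r}+\delta^{-2r}L^{r-1}E^2+L^{1-r}E\big). \tag{15}$$

Fix $R$ so that $cR^{-r}\le\frac12$. Then fix a multiple $\nu_0$ of 3 large enough for all the conditions on $\nu$. The meshes are quasi-uniform, and $\delta=(1+R)h/2$.

For $r\ge3$, take $\nu=\nu_0\lceil n^{(r-3)/(2r)}\rceil$. Then $L^{r-1}$ is comparable to $\delta^{2r/3}$, and (15) gives $E\ge c\delta^{2r/3}$. For $r=2$, take $\nu=\nu_0$. Then (15) gives $1\le c(\delta^{-3}E^2+\delta^{-1}E)$, so $E\ge c\delta^{3/2}$. □

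The next obstruction is located at the endpoint $t=1$, and it is present even on uniform meshes. Define

$$s(2,\gamma)=\frac{7\gamma}4,\qquad s(r,\gamma)=\frac{2r(2r-1)\gamma}{4r+(2r-5)\gamma}\quad(r\ge3).$$

This exponent is strictly increasing in $\gamma$, and it equals $r$ at $\gamma=4r/(2r+3)$.

**THEOREM 2.** *Consider problem* (5) *with smooth splines of degree $r\ge2$. On any sequence of meshes with grading $\gamma$, where $1\le\gamma\le4r/(2r+3)$, we have $E\ge ch^{s(r,\gamma)}$ for every $\varepsilon>0$.*

*Proof.* Assume that $E\le c_0$, and put $\tau_i=1-t_{i-1}$. By (3), $\tau_i$ is comparable to $[h(N+1-i)]^\gamma$, so $\tau_j/\tau_i\le c(1+|i-j|)^\gamma$. The Schwarz inequality gives $|G(t)|\le c(1-t)^{r-3/2}\|\eta\|$. Therefore $|m_j|\le ch_j\tau_j^{r-3/2}\varepsilon E$, and Lemma 1(ii) yields

$$|y|\le c\,h_i^{-2r}\tau_i^{r-3/2}\varepsilon E\quad\text{on }K_i. \tag{16}$$

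This estimate holds for every grading $\gamma\ge1$.

For $i>N/2$, the width $h_i$ is comparable to $h\tau_i^{1-1/\gamma}$. For these $i$, (16) gives

$$|y|\le ch^{-2r}\tau_i^\kappa E^2,\qquad \kappa=\frac{2r}\gamma-r-\frac32\ge0.$$

Let $L\ge h^\gamma$ be small. Every $K_i$ that meets $[1-L,1]$ has $i>N/2$ and $\tau_i\le cL$. Lemma 1(iii) on this interval gives $1\le c(h^{-2r}L^\kappa E^2+L^{1/2-r}E)$. Hence

$$E\ge c\min\{h^rL^{-\kappa/2},\,L^{r-1/2}\}.$$

For $r=2$, take $L=h^\gamma$. For $r\ge3$, define $L$ by $L^{\kappa+2r-1}=h^{2r}$. This choice is admissible because $\kappa+2r-1\ge2r/\gamma$. In both cases the minimum is $h^{s(r,\gamma)}$. □

Since $4r/(2r+3)\to2$, no grading below 2 gives the full order for all degrees. If the splines are less smooth, no grading suffices.

**THEOREM 3.** *Consider problem* (5) *with $r\ge2$ and $0\le k\le r-2$. On any sequence of meshes with any grading $\gamma\ge1$, we have $E\ge ch^{\max\{3/2,\,r-1\}}$ for every $\varepsilon>0$.*

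*Proof.* Assume that $E\le c_0$. Now $S_{r-1}\subset X^h$, so $\phi_j\in X^h$ and $m_j=\langle\eta,\dot\phi_j\rangle$. By (8) and an inverse inequality, $|m_j|\le ch_j^{r-1/2}\|\eta\|_{\omega_j}$. Lemma 1(ii) then implies

$$\sum_ih_i^{2r+2}\|y\|_{K_i}^2\le c\|\eta\|^2\le cE^4.$$

The intervals with $h_i\ge h/2$ cover at least half of $I$. Apply Lemma 1(iii) to each of them, then square and sum. The result is $1\le c(h^{-r-1}E^2+h^{1-r}E)$, which proves the theorem. □

## 4. Superconvergence

From now on the splines are smooth, so $\Pi$ projects onto $S_{r-1}$. In this section the meshes are either Chebyshev or uniform. We first show that the projection error of a smooth function changes slowly from one mesh interval to the next.

For integers $i$ outside $1,\dots,N$, set $n_i=1$ and $h_i=h_1$. These values serve only as weights. Define

$$d_i=n_i\ \text{ on Chebyshev meshes},\qquad d_i=\min\{n_i^2,N\}\ \text{ on uniform meshes}.$$

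A *weight* $w_i$ is a product of powers of $h_i$ and $d_i$. Every weight satisfies $w_i/w_j\le c(1+|i-j|)^c$. Let $\Delta a_i=a_{i+1}-a_i$. A sequence $a$, depending on $N$ and possibly on other parameters, belongs to $\Sigma(w_i)$ if

$$|\Delta^ka_i|\le c_k\,w_i\,d_i^{-k}\quad\text{for all }i\text{ and all }k\ge0,$$

with $c_k$ independent of $N$ and of the parameters. Finite sequences are extended by zero. An index $i$ is *interior* if $n_i$ exceeds a suitable constant independent of $N$. We use three rules.

(a) The class $\Sigma(w_i)$ is preserved by sums, fixed shifts, and integration over a parameter in $[0,1]$. Weights multiply when sequences are multiplied, and $\Delta$ maps $\Sigma(w_i)$ into $\Sigma(w_i/d_i)$.

(b) If $a_i=O(w_i)$ and $a$ agrees with a member of $\Sigma(w_i)$ at interior indices, then $a\in\Sigma(w_i)$.

(c) Each power $h_i^\alpha$ belongs to $\Sigma(h_i^\alpha)$. A $C^\infty$ function of $t_{i-1}$, $h_i\in[0,1]$ and of finitely many positive ratios $h_{i+l}/h_i$ agrees at interior indices with a member of $\Sigma(1)$.

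Rule (a) follows from the Leibniz formula for differences. Rule (b) holds because $d_i$ is bounded at the remaining indices. For (c), regard $i$ as a real variable in (4). For $k\ge1$, the $k$th derivatives of $t_{i-1}$ and $h_i$ are $O(N^{-k})$, and those of $\log h_i$ are $O(n_i^{-k})$. The ratios stay in a compact subset of $(0,\infty)$, so the chain rule gives (c). On uniform meshes only $t_{i-1}$ varies, and (c) follows from $d_i\le N$.

For a function $v$ on $I$, write $v[i]=v(t_{i-1}+\sigma h_i)$, with $\sigma\in[0,1]$ as a parameter. In the next two lemmas, constants are uniform when the smooth functions range over sets that are bounded in every $C^m(I)$.

**LEMMA 2.** *Let the meshes be Chebyshev or uniform, let $g\in C^\infty(I)$, and let $e$ be the $r$-fold integral of $Qg$ starting from* 0. *Then $e$ vanishes at every knot, its first $r-1$ derivatives vanish at* 0 *and* 1, *and*

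$$(Qg)[i]\in\Sigma(h_i^r),\qquad e[i]\in\Sigma(h_i^{2r}).$$

*Proof.* The statements about zeros are classical. They hold because $Qg$ is orthogonal to each $(t_i-t)_+^{r-1}$ and to all polynomials of degree below $r$.

At interior indices, $B_{i+l}[i]$ is a polynomial in $\sigma$ whose coefficients are smooth functions of neighboring mesh ratios. This follows from the B-spline recurrence. Thus $B_{i+l}[i]\in\Sigma(1)$ for each fixed $l$.

Extend $g$ smoothly to the real line. Then $g(t_{i-1}+\sigma h_i)$ is a polynomial in $\sigma$ of degree below $r$, plus $h_i^r$ times a smooth function of $(\sigma,t_{i-1},h_i)$. The operator $\Lambda$ reproduces the polynomial and commutes with affine changes of variable. At interior indices, $(g-\Lambda g)[i]$ is therefore $h_i^r$ times a function of the type in (c). By (7) and (b), it belongs to $\Sigma(h_i^r)$.

Write $Qg=g-\Lambda g-\sum_jh_j^r\alpha_jB_j$. The normal equations are $\Gamma\alpha=\beta$, where

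$$\Gamma_{jl}=h_j^{-r-1}\langle B_j,B_l\rangle h_l^r,\qquad \beta_j=h_j^{-r-1}\langle g-\Lambda g,B_j\rangle.$$

By (a), both $\beta$ and each diagonal $j\mapsto\Gamma_{j,j+l}$ belong to $\Sigma(1)$. Since $\int B_j$ is comparable to $h_j$, the decay estimate of §2 gives

$$|(\Gamma^{-1})_{jl}|\le cq^{|j-l|}(1+|j-l|)^c.$$

Hence $\Gamma^{-1}$ preserves bounds of the form $O(d_j^{-k})$. In particular, $\alpha_j=O(1)$.

Suppose that $\Delta^m\alpha_j=O(d_j^{-m})$ for $m<k$. At interior $j$, applying $\Delta^k$ to the normal equations gives

$$\sum_{|l|<r}\Gamma_{j,j+l}\,\Delta^k\alpha_{j+l}=\Delta^k\beta_j-\sum_{m=1}^k\binom km\sum_{|l|<r}(\Delta^m\Gamma_{j,j+l})\,\Delta^{k-m}\alpha_{j+l+m},$$

where all differences act on $j$. The right side is $O(d_j^{-k})$. At the remaining indices, $(\Gamma\Delta^k\alpha)_j=O(1)=O(d_j^{-k})$. Therefore $\Delta^k\alpha_j=O(d_j^{-k})$. By induction $\alpha\in\Sigma(1)$, and so $(Qg)[i]\in\Sigma(h_i^r)$.

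Finally, define

$$V_i(\sigma)=h_i^r\int_0^\sigma\frac{(\sigma-s)^{r-1}}{(r-1)!}\,(Qg)(t_{i-1}+sh_i)\,ds.$$

This differs from $e(t_{i-1}+\sigma h_i)$ by a polynomial of degree below $r$. For $i\le N-r+2$, the zeros of $e$ show that $e[i]$ equals $V_i$ minus its Lagrange interpolant at the points

$$\sigma_l=(t_{i-1+l}-t_{i-1})/h_i,\qquad 0\le l<r.$$

After the integrals are split at the knots, rules (a)–(c) show that $V_i(\sigma)$ for $\sigma\in[0,1]$, the values $V_i(\sigma_l)$, and the interpolant all belong to $\Sigma(h_i^{2r})$. For the remaining $i$, interpolation at the last $r$ knots gives $e[i]=O(h_i^{2r})$. Rule (b) completes the proof. □

The error $Qg$ has size $h^r$ and is orthogonal to $S_{r-1}$. On Chebyshev meshes, it remains orthogonal to within $O(h^{2r})$ after multiplication by a smooth function.

**LEMMA 3.** *Let $g$ and $e$ be as in Lemma* 2, *and let $\psi\in C^\infty(I)$. On Chebyshev meshes, for $l=r-1$ and $l=r$,*

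$$|\langle e^{(l)},\psi v\rangle|\le ch^{2r}\|v\|\quad(v\in S_{r-1}),\qquad |\langle e^{(l)},\psi v\rangle|\le ch^{2r}\|v\|_{H^1}\quad(v\in S_r). \tag{17}$$

*On uniform meshes,*

$$|\langle Qg,v\rangle|\le ch^{2r}\|v^{(r-1)}\|_{L^\infty}\quad(v\in S_r). \tag{18}$$

*Proof.* Since $\psi v\in H^{r-1}(I)$, we may integrate by parts $r-1$ times over $I$. If $l=r$, we integrate once more on each $K_i$. By Lemma 2 no boundary terms appear, and

$$\langle e^{(l)},\psi v\rangle=(-1)^l\sum_i\int_{K_i}e\,(\psi v)^{(l)}.$$

We have $|e|\le ch^{2r}$, and differentiation maps $S_r$ into $S_{r-1}$. By the Leibniz formula, (17) thus reduces to the estimate

$$|\langle e\psi,v^{(k)}\rangle|\le ch^{2r}\|v\|\quad\text{for }v\in S_{r-1},\quad 0\le k\le r-1, \tag{19}$$

for an arbitrary smooth $\psi$.

Let $B_j^k$ be the B-splines of $S_{r-1-k}$, numbered from 1. Put $a_j^k=\int B_j^k$, and write $v^{(k)}=\sum v_j^kB_j^k$. By (b) and (c), $1/a_j^k\in\Sigma(h_j^{-1})$. Lemma 2 gives

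$$\langle e\psi,v^{(k)}\rangle=\sum_ja_j^kv_j^k\mu_j,\qquad \mu_j=\langle e\psi,B_j^k\rangle/a_j^k\in\Sigma(h_j^{2r}).$$

For $k\ge1$, the differentiation formula for B-splines [2] reads $a_j^kv_j^k=v_{j+1}^{k-1}-v_j^{k-1}$. Summation by parts, with $\mu$ extended by zero, yields

$$\sum_ja_j^kv_j^k\mu_j=\sum_ja_j^{k-1}v_j^{k-1}\,\frac{\mu_{j-1}-\mu_j}{a_j^{k-1}}.$$

This step lowers $k$ by one and divides the weight of $\mu$ by $h_jd_j$. After $k$ steps we reach $\sum a_j^0v_j^0\tilde\mu_j$, where

$$|\tilde\mu_j|\le c\,h_j^{2r-2k}(h_j/d_j)^k.$$

On Chebyshev meshes, $h_j\le ch$ and $h_j/d_j\le ch^2$. Thus $|\tilde\mu_j|\le ch^{2r}$. Since $\sum a_j^0=1$, the stability of the B-spline basis gives $\sum a_j^0|v_j^0|\le c\|v\|$. This proves (19).

On a uniform mesh, let $\mu_i$ be the mean of $e$ over $K_i$. Then

$$(-1)^r\langle Qg,v\rangle=\langle e,v^{(r)}\rangle=\sum_{i=0}^N(\mu_i-\mu_{i+1})\,v^{(r-1)}(t_i).$$

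By Lemma 2, $|\mu_i-\mu_{i+1}|\le ch^{2r}/d_i$. Since $\sum_{i=0}^N1/d_i\le c$, we obtain (18). □

## 5. Sharpness on quasi-uniform meshes

We now complete the first two rows of Table 1. For $r\ge3$, the first assertion below is Hager's estimate.

**THEOREM 4.** *Consider problem* (5) *with smooth splines of degree $r\ge2$. On any quasi-uniform sequence of meshes, $\varepsilon=h^{w_r}$ gives $E\le ch^{w_r}$. On uniform meshes, $\varepsilon=h^{s(r,1)}$ gives $E\le ch^{s(r,1)}$.*

*Proof.* In both cases $h^r\le\varepsilon\le1$. Put $\phi=x^h-x^I$ and

$$|\phi|_\varepsilon^2=\|\phi\|_{H^1}^2+\varepsilon^{-1}\|Q\phi\|^2.$$

From (9), (10), and (12),

$$E\le c(\varepsilon+|\phi|_\varepsilon),\qquad |\phi|_\varepsilon^2\le c\varepsilon|\phi|_\varepsilon+\varepsilon^{-1}|\langle Qx^I,Q\phi\rangle|. \tag{20}$$

The standard estimate $\|Qv\|\le ch\|\dot v\|$ implies $\|Q\phi\|\le c\min\{\sqrt\varepsilon,h\}|\phi|_\varepsilon$. Consequently,

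$$E\le c\big(\varepsilon+h^r\min\{\varepsilon^{-1/2},h/\varepsilon\}\big),$$

and the first assertion follows.

On uniform meshes, combine (18) with $\|Q(x^I-x^*)\|\le ch^{r+1}$ to obtain

$$\varepsilon^{-1}|\langle Qx^I,Q\phi\rangle|\le c\,\frac{h^{2r}}\varepsilon\|\phi^{(r-1)}\|_{L^\infty}+c\,\frac{h^{r+1}}{\sqrt\varepsilon}|\phi|_\varepsilon. \tag{21}$$

By (20), it suffices to bound the right side by $c\varepsilon|\phi|_\varepsilon$. For $r=2$ and $\varepsilon=h^{7/4}$, this follows from the inverse inequality $\|\dot\phi\|_{L^\infty}\le ch^{-1/2}\|\dot\phi\|$.

For $r\ge3$, let $L=h^{4r/(6r-5)}$. Then $h\le L\le1$, $\varepsilon=L^{r-1/2}$, and $h^r/\sqrt\varepsilon=L^{r-1}$. Since $\phi$ and $Q\phi$ have the same $r$th derivative on each $K_i$,

$$\|\phi^{(r)}\|\le ch^{-r}\|Q\phi\|\le cL^{1-r}|\phi|_\varepsilon.$$

The Sobolev inequality, scaled to intervals of length $L$, gives

$$\|\phi^{(r-1)}\|_{L^\infty}\le c\big(L^{3/2-r}\|\dot\phi\|+L^{1/2}\|\phi^{(r)}\|\big)\le cL^{3/2-r}|\phi|_\varepsilon.$$

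The right side of (21) is thus at most $c(L^{r-1/2}+hL^{r-1})|\phi|_\varepsilon\le c\varepsilon|\phi|_\varepsilon$. □

## 6. The nonlinear problem on Chebyshev meshes

Let $H=\ell+p^Tf$ be the Hamiltonian of (1). Let $Z$ be the space of $\phi=(\phi_x,\phi_u)\in H^1\times L^2$ with $\phi_x(0)=0$, and let $\|\cdot\|_Z$ be the norm of $H^1\times L^2$. Put $Z^h=Z\cap(X^h\times U^h)$. We make the following assumption.

**(A)** Problem (1) has a solution $z^*$ with continuous control and with costate $p^*$. The functions $f$ and $\ell$ are $C^\infty$ near the range of $z^*$. The matrix $H_{uu}(z^*(t),p^*(t))$ is positive definite for each $t\in I$. For some $\alpha>0$,

$$\langle\phi,H_{zz}(z^*,p^*)\phi\rangle\ge\alpha\|\phi\|_Z^2\quad\text{for all }\phi\in Z\text{ with }F'(z^*)\phi=0.$$

We use two results of Hager, both of which apply under (A). By [7, Theorem 2], for small $\varepsilon$ the system

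$$\dot p=-H_x(z,p),\quad H_u(z,p)=0,\quad F(z)=\varepsilon p,\quad x(0)=a,\quad p(1)=0 \tag{22}$$

has a solution $(z_\varepsilon,p_\varepsilon)$ with

$$\|x_\varepsilon-x^*\|_{W^{1,\infty}}+\|u_\varepsilon-u^*\|_{L^\infty}+\|p_\varepsilon-p^*\|_{L^\infty}\le c\varepsilon. \tag{23}$$

Write $M=F'(z_\varepsilon)$. By [7, Lemma 7], there is a $\beta>0$ such that, for all small $\varepsilon$,

$$\langle\phi,H_{zz}(z_\varepsilon,p_\varepsilon)\phi\rangle+\frac1{4\varepsilon}\|M\phi\|^2\ge\beta\|\phi\|_Z^2\quad\text{for all }\phi\in Z. \tag{24}$$

**THEOREM 5.** *Assume* (A), *and use smooth splines of degree $r\ge2$ on Chebyshev meshes. There are positive constants $\lambda$ and $\varepsilon_0$ such that, for $\lambda h^r\le\varepsilon\le\varepsilon_0$, problem* (2) *has a strict local minimizer with $E\le c\varepsilon$. In particular, $\varepsilon=\lambda h^r$ gives $E=O(h^r)$.*

*If in addition $f$ is affine and $\ell$ is quadratic, then for all $0<\varepsilon\le\varepsilon_0$ problem* (2) *has a unique minimizer, and*

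$$E\le c\big(\varepsilon+h^{2r}/\varepsilon\big). \tag{25}$$

*Proof.* Apply the implicit function theorem to $H_u=0$ along the continuous curve $(z^*,p^*)$. By (23), for small $\varepsilon$ the interval $I$ is covered by finitely many relatively open intervals, on each of which $u_\varepsilon$ is a $C^\infty$ function of $(x_\varepsilon,p_\varepsilon)$. The intervals and the functions do not depend on $\varepsilon$. Repeated differentiation of (22) shows that each derivative of $z_\varepsilon$ is bounded uniformly in $\varepsilon$. The same is then true of the coefficients of

$$M\phi=f_x(z_\varepsilon)\phi_x+f_u(z_\varepsilon)\phi_u-\dot\phi_x.$$

In this proof, define $z^I$ by $u^I=\Pi u_\varepsilon$, $\dot x^I=\Pi\dot x_\varepsilon$, and $x^I(0)=a$. Put $\zeta=z^I-z_\varepsilon$. In the notation of Lemma 2, each component of $\zeta_u$ and $\dot\zeta_x$ has the form $-e^{(r)}$, and each component of $\zeta_x$ has the form $-e^{(r-1)}$. Hence $\zeta$ and $M\zeta$ are uniformly $O(h^r)$. Expanding $\langle M\zeta,M\phi\rangle$ into components and applying (17) to every term, we find

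$$|\langle M\zeta,M\phi\rangle|\le ch^{2r}\|\phi\|_Z\quad\text{for all }\phi\in Z^h. \tag{26}$$

By (22), $J'(z_\varepsilon)\phi=0$. Therefore

$$J'(z^I)\phi=[C'(z^I)-C'(z_\varepsilon)]\phi+\langle p_\varepsilon,(F'(z^I)-M)\phi\rangle+\varepsilon^{-1}\langle F(z^I)-F(z_\varepsilon),F'(z^I)\phi\rangle.$$

Pointwise, $F(z^I)-F(z_\varepsilon)=M\zeta+O(h^{2r})$ and $F'(z^I)\phi=M\phi+O(h^r|\phi|)$. Together with (26), these relations give

$$|J'(z^I)\phi|\le c\big(h^r+h^{2r}/\varepsilon\big)\|\phi\|_Z\quad\text{for all }\phi\in Z^h. \tag{27}$$

In the linear-quadratic case, $J$ is quadratic, and (24) bounds its Hessian from below by $\beta\|\phi\|_Z^2$. There is thus a unique minimizer, and $\|z^h-z^I\|_Z\le c(h^r+h^{2r}/\varepsilon)$. Since $h^r\le\varepsilon+h^{2r}/\varepsilon$, estimate (25) follows from (23).

In the general case, let $\varepsilon\ge\lambda h^r$ with $\lambda\ge1$. The constants below do not depend on $\lambda$. Define

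$$\|\phi\|_\varepsilon^2=\|\phi\|_Z^2+\varepsilon^{-1}\|M\phi\|^2.$$

By (27), $|J'(z^I)\phi|\le c_1h^r\|\phi\|_\varepsilon$ for a constant $c_1$. Put $\beta_1=\min\{\beta/2,1/4\}$, and consider the ball

$$\mathcal B=\{z^I+\psi:\ \psi\in Z^h,\ \|\psi\|_\varepsilon\le3c_1h^r/\beta_1\}.$$

We show that $J$ is strongly convex on $\mathcal B$ when $\lambda$ is large.

Let $z=z^I+\psi\in\mathcal B$. Since $\min h_i\ge ch^2$, an inverse inequality gives $\|\psi\|_{L^\infty}\le ch^{r-1}$. As $r\ge2$,

$$\|z-z_\varepsilon\|_{L^\infty}\le ch^{r-1}\le ch^{r/2}\le c\sqrt{\varepsilon/\lambda}. \tag{28}$$

If the coefficients of $M$ are frozen on $K_i$, then $M\psi$ becomes a polynomial there and changes by at most $ch\|\psi\|_{L^\infty}$. The inverse inequality for this polynomial yields

$$\|M\psi\|_{L^\infty}\le ch^{-1}\|M\psi\|+ch\|\psi\|_{L^\infty}\le ch^{r-1}\sqrt\varepsilon+ch^r\le c\varepsilon/\sqrt\lambda.$$

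Now $F(z)-\varepsilon p_\varepsilon=M\zeta+M\psi+O(|z-z_\varepsilon|^2)$. It follows that $p=F(z)/\varepsilon$ satisfies $\|p-p_\varepsilon\|_{L^\infty}\le c/\sqrt\lambda$. Using this bound and (28), we have, for $\phi\in Z^h$,

$$\begin{aligned}J''(z)(\phi,\phi)&=\langle\phi,H_{zz}(z,p)\phi\rangle+\varepsilon^{-1}\|F'(z)\phi\|^2\\&\ge\langle\phi,H_{zz}(z_\varepsilon,p_\varepsilon)\phi\rangle+\frac1{2\varepsilon}\|M\phi\|^2-\frac c{\sqrt\lambda}\|\phi\|_Z^2.\end{aligned}$$

Choose $\lambda$ so that $c/\sqrt\lambda\le\beta/2$. Then (24) gives $J''(z)(\phi,\phi)\ge\beta_1\|\phi\|_\varepsilon^2$ throughout $\mathcal B$.

On the boundary of $\mathcal B$, Taylor's formula now gives

$$J(z^I+\psi)-J(z^I)\ge\big(\tfrac12\beta_1\|\psi\|_\varepsilon-c_1h^r\big)\|\psi\|_\varepsilon>0.$$

The unique minimizer $z^h$ of $J$ over $\mathcal B$ is therefore an interior point, and it is a strict local minimizer for (2). Finally, $\|z^h-z_\varepsilon\|_Z\le ch^r$, and (23) gives $E\le c\varepsilon$. □

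For the model problem, (25) describes the error exactly up to constants. This identifies the optimal penalty parameter and gives the last row of Table 1.

**COROLLARY 1.** *For problem* (5) *with smooth splines of degree $r\ge2$ on Chebyshev meshes,*

$$c^{-1}\big(\varepsilon+h^{2r}/\varepsilon\big)\le E\le c\big(\varepsilon+h^{2r}/\varepsilon\big)\quad\text{for }h^{2r}\le\varepsilon\le\varepsilon_0.$$

*Outside this range, $E$ is bounded away from zero. Hence $E=O(h^r)$ if and only if $\varepsilon/h^r$ stays between two positive constants.*

*Proof.* Problem (5) satisfies (A), so the upper bound is (25). Suppose that $E\le c_0$. Lemma 1(i) gives $E\ge c\varepsilon$. The mesh intervals that meet $[\frac14,\frac34]$ have widths comparable to $h$, so (16) gives $|y|\le ch^{-2r}\varepsilon E$ there. By Lemma 1(iii),

$$1\le c(h^{-2r}\varepsilon+1)E.$$

Thus $E\ge c\min\{1,\ \varepsilon+h^{2r}/\varepsilon\}$. This inequality also holds when $E>c_0$, and it implies the remaining assertions. □

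*Remark.* Theorem 2 has been shown to be sharp only for $\gamma=1$. Theorem 5 uses the smoothness of $z_\varepsilon$, and we make no claim for the control-constrained problems of [7], whose solutions generally lack that smoothness.
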